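\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A pseudoinverse-free block nonlinear Kaczmarz method with polylogarithmic local complexity at singular roots of Lipschitz subanalytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add one extrapolation rule to the pseudoinverse-free average block nonlinear Kaczmarz methods. The rule uses only stored iterates and needs no tuning. Consider any real analytic system and any root, and let $d$ be the dimension of the kernel of the Jacobian there. We prove that the method, started near this root with greedy or cyclic blocks, converges to a root, and that its residual exceeds $\varepsilon$ in only $O(\log^{5d+5}(1/\varepsilon))$ iterations. No tangential cone, rank or growth condition is assumed, and the root need not be isolated. Without the rule, the greedy methods can need order $1/\varepsilon$ iterations on two quadratic equations. The bound also holds in expectation for uniform or residual-weighted random rows. With $d=n$, the number of unknowns, it holds for all Lipschitz subanalytic systems. It therefore covers projections onto closed nonconvex subanalytic sets near a common point, and Polyak's subgradient step with known optimal value. The constants and the neighborhood depend on the system and the root.
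\end{abstract}

\section{Introduction}
We study the system of nonlinear equations
\begin{equation}\label{system}
f(x)=0,\qquad f=[f_1,\dots,f_m]^T:\R^n\to\R^m,
\end{equation}
near a solution $x_*$ at which the Jacobian $f'(x_*)$ may be singular or may not exist. Multiple roots, overparameterized models and tangential intersections of constraint sets lead to such problems.

The Kaczmarz method \cite{Kac} solves a linear system by projecting onto one equation at a time. Random selection \cite{SV}, greedy selection \cite{BW} and block averaging \cite{Nec} make it faster. Wang, Li, Bao and Gao \cite{NRK} analyzed a randomized nonlinear version (NRK). Lv, Bao, Xing and Li \cite{LBXL} proposed the greedy block methods NGABK and MRNABK. They choose a block $\tau_k$ of large residuals and move from $x_k$ to
\begin{equation}\label{step}
x_k-\frac{\eta_k^Tf(x_k)}{\nm{f'(x_k)^T\eta_k}^2}\,f'(x_k)^T\eta_k,
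\qquad \eta_k=\sum_{j\in\tau_k}f_j(x_k)e_j .
\end{equation}
No pseudoinverse is needed. They prove linear convergence when $f'$ has full column rank and the tangential cone condition holds:
\begin{equation}\label{tcc}
|f_j(x)-f_j(x')-\nabla f_j(x)^T(x-x')|\le\xi\,|f_j(x)-f_j(x')|,\qquad \xi<\tfrac12 .
\end{equation}
Related averaging and momentum methods appear in \cite{XY,JBXL,DWZ}. The last two papers relax the rank assumption, but the most recent analysis \cite{DWZ} still uses a cone condition. Condition \eqref{tcc} is restrictive: it forces each regular level set of $f_j$ to lie in a hyperplane. Yet the experiments in \cite{LBXL} show fast convergence on a system with a singular Jacobian. This raises the question of whether a method built from \eqref{step} can be fast at every singular root.

Several other approaches treat degenerate problems. Newton's method can fail near a singular root \cite{GO}. Deflation \cite{LVZ} and homotopy endgames \cite{MSW,KKZ} converge rapidly at isolated roots of analytic systems, but they use higher derivatives or linear solves with Jacobians. For projections onto convex semialgebraic sets, power rates are known \cite{BLY}. For two nonconvex sets, \cite{DIL} proves linear convergence under transversality and subsequential convergence in the bounded semialgebraic case, and \cite{NR} proves convergence under a regularity condition. The results closest to ours are the nearly linear first-order methods of Davis and Jiang \cite{DJ}, for nonsmooth functions with quadratic growth and a smooth substructure, and of Davis, Drusvyatskiy and Jiang \cite{DDJ,DD}, for smooth functions with fourth-order growth. Those methods exploit one manifold of slow growth. A general root can have curved valleys that are nested, close to one another, and of arbitrary orders of growth.

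In this paper, we combine \eqref{step} with a look-back rule. The method keeps a clock that accumulates squared step lengths. Whenever the current point is close to an earlier iterate, compared with the time elapsed on this clock, it extrapolates both the point and the clock. We prove that near every root of every Lipschitz subanalytic system, with greedy or cyclic blocks, the iterates converge to a root and
\[
\#\{k:\nm{f(x_k)}>\varepsilon\}\le C\log^{5d+5}(1/\varepsilon),\qquad 0<\varepsilon\le\tfrac12 .
\]
Here $d\le n$ always, and $d\le n-\operatorname{rank}f'(x_*)$ if $f$ is $C^1$. Even if an adversary chooses the blocks, the chosen block has residual above $\varepsilon$ only polylogarithmically often. These results are local, the constants are not explicit, and the specialized methods above have better rates where they apply.

The extrapolation descends from the ravine method of Gelfand and Tsetlin \cite{GT} and from the acceleration of Gearhart and Koshy \cite{GK}. Our proof constructs Lyapunov functions whose gradients are tangent to a stratification. This idea, and the linear prototype of inequality \eqref{close} below, come from the work of Kirchheim, Kopeck\'a and M\"uller on projections onto subspaces \cite{KKM}. Our use of the preparation theorem to transport tangent vectors is modeled on Parusi\'nski's construction of Lipschitz stratifications \cite{Par}. Stratified analyses of subgradient sequences appear in \cite{LS,CS}.

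Section \ref{s2} collects notation and the results that we cite. Section \ref{s3} presents the method, and Section \ref{s4} proves the convergence theorems. Section \ref{s5} gives examples, and Section \ref{s6} concludes.

\section{Notations and preliminaries}\label{s2}
We write $\nm{\cdot}$ for the Euclidean and spectral norms, $[m]=\{1,\dots,m\}$, $f_\tau=(f_j)_{j\in\tau}$, and $\ell(\sigma)=\log(1/\sigma)$. We set $0\log0=0$. The letters $C$ and $c$ denote positive constants that may change from line to line.

A set or function is called \emph{definable} if it is globally subanalytic. Examples are semialgebraic sets, bounded subanalytic subsets of $\R^n$, and restrictions of analytic functions to compact balls. We use the following standard facts \cite{vdDM}. Definability is preserved by Boolean operations, projections, closures, compositions and differentiation. Finitely many definable sets and functions admit a common finite decomposition into $C^2$ cells on which the functions are $C^2$. A nonempty definable set satisfies $\dim(\overline A\setminus A)<\dim A$. Finally, the \L{}ojasiewicz inequality holds: if $g,h$ are continuous and definable on a compact set and $h$ vanishes wherever $g$ does, then $|h|\le C|g|^\gamma$ for some $\gamma>0$.

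\begin{assumption}\label{ass}
We have $f(x_*)=0$, and $f$ is Lipschitz and definable on a closed ball centered at $x_*$.
\end{assumption}

This holds at every root of a real analytic system, and of a locally Lipschitz subanalytic system. Our iterates will stay in the interior of the ball. After composing with the projection onto the ball, we may therefore take $f$ to be Lipschitz and definable on $\R^n$. The symbol $f'(x)$ denotes any matrix whose $j$-th row is a Clarke subgradient of $f_j$ at $x$. For $C^1$ systems it is the Jacobian. We fix $L\ge1$ that bounds all norms $\nm{f'(x)}$ and the Lipschitz constant of $f$.

\begin{definition}\label{defd}
Let $d$ be the least dimension of a compact definable set $X$ such that $\dist(x,X)\le C\nm{f(x)}$ for all $x$ near $x_*$.
\end{definition}

Taking a ball for $X$ gives $d\le n$. If $f$ is $C^1$, then $d\le n-\operatorname{rank}f'(x_*)$. To see this, choose a maximal set of components with independent gradients at $x_*$, let $X$ be their common zero set in a small closed ball, and apply the inverse function theorem.

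\begin{lemma}[Projection formula \cite{BDLS}]\label{proj}
Let $g:\R^n\to\R$ be Lipschitz and definable. There is a finite partition of $\R^n$ into definable $C^1$ manifolds $M$, on each of which $g$ is $C^1$, such that $\ip{\zeta}{v}=D_v(g|_M)(x)$ for all $x\in M$, all $v\in T_xM$ and all Clarke subgradients $\zeta$ of $g$ at $x$.
\end{lemma}

\begin{lemma}[Preparation theorem \cite{Par,LR}; see also \cite{CM}]\label{prep}
Let finitely many definable sets and functions on $\R^p\times\R$ be given. There is a finite partition into definable cells, compatible with the sets, with the following properties. Each cell lies over a base $A\subset\R^p$. It is either the graph of a definable function $\theta:A\to\R$, or a band $\{x\in A,\ \alpha(x)<y<\beta(x)\}$ with $\alpha,\beta$ continuous or infinite. For each band there is a definable $\theta:A\to\R$ such that $u=y-\theta(x)$ does not vanish on the band, and each given function has there the form
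\begin{equation}\label{prepared}
g=a(x)\,|u|^{r}\,U(\psi_1,\dots,\psi_N),\qquad \psi_j=b_j(x)\,|u|^{r_j}.
\end{equation}
Here $r,r_j\in\mathbb{Q}$, the functions $a,b_j$ are definable, and $\psi=(\psi_j)$ is bounded. The function $U$ is analytic and nowhere zero near the closure of the image of $\psi$.
\end{lemma}

\begin{definition}
A \emph{decomposition} $\G$ of $\R^p$ consists of a finite partition into definable $C^1$ manifolds, called pieces, and a finite list of definable functions that includes the coordinates. On each piece, each listed function is $C^1$, and is either identically zero or nowhere zero. A \emph{refinement} has a finer partition and retains all listed functions.

Let $\kappa\in\{0,1\}$ and $K\ge1$. A vector $v$ is \emph{$(\kappa,K)$-admissible} for $\G$ at $x$ if it is tangent to the piece through $x$ and
\begin{equation}\label{adm}
\bigl|D_vg(x)+\kappa\,g(x)\log|g(x)|\bigr|\le K|g(x)|
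\end{equation}
for every listed function $g$. The derivative is taken along the piece.
\end{definition}

For $\kappa=0$, such a vector changes each $g$ at a bounded relative rate. For $\kappa=1$, \eqref{adm} is an approximate Euler identity, with $\log(1/|g|)$ in the role of the degree.

By cell decomposition, any finite family of definable sets and functions can be incorporated into a refinement. A vector that is admissible for a refinement is admissible for $\G$. The sum of a $(\kappa,K)$-admissible vector and a $(0,K')$-admissible vector is $(\kappa,K+K')$-admissible. Since the coordinates are listed, the $(\kappa,K)$-admissible vectors at $x$ form a compact set, which is bounded uniformly for bounded $x$.

We will use the $C^1$ function
\[
\Phi(h)=\tfrac12\nm h^2\log\frac1{\nm h},\qquad \nabla\Phi(h)=h\log\frac1{\nm h}-\frac h2 .
\]
It increases strictly with $\nm h$ for $\nm h\le1/2$.

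\begin{lemma}\label{phi}
The remainder $R(a,b)=\Phi(a+b)-\Phi(a)-\ip{\nabla\Phi(a)}{b}-\Phi(b)$ satisfies
\[
|R(a,b)|\le C(\nm a^2+\nm b^2),\qquad R(a,b)\le C\nm b^2\qquad(a,b\in\R^n).
\]
\end{lemma}
\begin{proof}
We have $\Phi(\lambda h)=\lambda^2\Phi(h)-\frac12\lambda^2\nm h^2\log\lambda$ for $\lambda>0$. The quadratic terms cancel in $R$, so $R(\lambda a,\lambda b)=\lambda^2R(a,b)$. Continuity gives the first bound. For the second we may assume $\nm b=1$, and then, by the first bound, that $\nm a\ge2$. The Hessian $-(\log\nm h+\frac12)I-hh^T/\nm h^2$ of $\Phi$ is negative definite on the segment $[a,a+b]$, and $\Phi(b)=0$. Hence $R(a,b)\le0$.
\end{proof}

\section{The look-back average block nonlinear Kaczmarz method}\label{s3}
We first motivate the rule with a consistent linear system. There, each step \eqref{step} decreases $\nm{x-x_*}^2$ by exactly its squared length. Suppose that several steps lead from $x_i$ to $z=x_i+\Delta$, and that their squared lengths add up to $\sigma$. Then $\nm{x_i-x_*}^2-\nm{z-x_*}^2=\sigma$, and therefore
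\[
\nm{z+2\Delta-x_*}^2=\nm{z-x_*}^2-2\sigma+6\nm\Delta^2 .
\]
If the steps zigzag, so that $\nm\Delta^2\ll\sigma$, the move $2\Delta$ gains about twice as much as all of them together. We credit it with $2\sigma$ on the clock. Later extrapolations can then build on it in the same way.

For nonlinear systems we require a logarithmic margin. We call $i$ an \emph{anchor} for the state $(z,t)$ if
\begin{equation}\label{test}
0<t-t_i\le\tfrac1{10}\qquad\text{and}\qquad \nm{z-x_i}\le\frac{\sqrt{t-t_i}}{\ell(t-t_i)} .
\end{equation}

\begin{algorithm}[ht]
\caption{The look-back average block nonlinear Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An initial point $x_0\in\R^n$. Set $t_0=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Choose a nonempty block $\tau_k\subset[m]$.
\STATE Let $z$ be the point \eqref{step}, or $z=x_k$ if $\eta_k=0$.
\STATE Set $t=t_k+\nm{z-x_k}^2$.
\WHILE{some $i\le k$ satisfies \eqref{test}}
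\STATE Choose any such $i$, and set $z\leftarrow z+2(z-x_i)$, $t\leftarrow t+2(t-t_i)$.
\ENDWHILE
\STATE Set $x_{k+1}=z$ and $t_{k+1}=t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
The blocks are \emph{$\nu$-regular} if, for every $k$, one of $\tau_k,\dots,\tau_{k+\nu-1}$ contains an index $j$ that maximizes $|f_j(x_k)|$.
\end{definition}

The NGABK and MRNABK rules of \cite{LBXL} are, respectively,
\begin{align*}
\tau_k&=\Bigl\{j:\ |f_j(x_k)|^2\ge\tfrac12\bigl(\nm{f(x_k)}_\infty^2+\tfrac1m\nm{f(x_k)}^2\bigr)\Bigr\},\\
\tau_k&=\bigl\{j:\ |f_j(x_k)|^2\ge\varrho\,\nm{f(x_k)}_\infty^2\bigr\},\qquad 0<\varrho\le1 .
\end{align*}
Both are $1$-regular. Cyclic selection of single rows is $m$-regular.

\begin{remark}
The inner loop evaluates neither $f$ nor $f'$, and each pass costs $O(n(k+1))$ operations. The loop is finite, because the value $t-t_i$ used in a pass is at least twice the value used in the preceding pass. For a greedy block with $\nm{f(x_k)}>\varepsilon$, inequality \eqref{length} below shows that there are $O(\log(1/\varepsilon))$ passes.
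\end{remark}

\section{Convergence analysis}\label{s4}
We first construct Lyapunov functions. Those with $\kappa=1$ keep the iterates near $x_*$ and bound the clock. Those with $\kappa=0$ show that motion along a valley is slow when measured by the clock. A counting argument then shows that \eqref{test} cannot fail for all pairs in a large set of iterates.

\subsection{Lyapunov functions}

\begin{lemma}\label{transport}
Every decomposition $\G$ of $\R^n$ has a refinement $\G^+$ and a constant $C$ with the following property. If $v$ is $(\kappa,K)$-admissible for $\G^+$ at $x$, then at every $x'\in\R^n$ there is a $(\kappa,CK)$-admissible vector $v'$ for $\G$ with
\[
\nm{v'-v-\kappa\nabla\Phi(x'-x)}\le CK\nm{x'-x}.
\]
\end{lemma}
\begin{proof}
We first prove a claim. For each decomposition $\mathcal H$ of $\R^{p+1}$ there is a decomposition $\mathcal H'$ of $\R^p$ such that, if $v$ is $(\kappa,K)$-admissible for $\mathcal H'$ at $x$ and $y\in\R$, then some $(v,w)$ is $(\kappa,CK)$-admissible for $\mathcal H$ at $(x,y)$.

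Apply Lemma \ref{prep} to the pieces and functions of $\mathcal H$. Choose $\mathcal H'$ so that every base is a union of pieces. Let it list all the functions $\theta,a,b_j$, and also $g(x,\theta(x))$ for the graph cells, each extended by zero. Put
\[
w=D_v\theta(x)\ \text{ on a graph cell},\qquad w=D_v\theta(x)-\kappa u\log|u|\ \text{ on a band}.
\]
In both cases $(v,w)$ is the velocity of a $C^1$ curve in the cell, so it is tangent to the piece of $\mathcal H$. On a graph cell, \eqref{adm} holds by the choice of $\mathcal H'$.

On a band, write $E(g)=D_{(v,w)}g+\kappa g\log|g|$. Then
\[
E(g_1g_2)=g_1E(g_2)+g_2E(g_1),\qquad E(|u|^r)=0 .
\]
Hence $|E(a|u|^r)|\le K|a||u|^r$ and $|E(\psi_j)|\le K|\psi_j|$. Since $\psi_j$ is bounded, so is $\psi_j\log|\psi_j|$, and thus $|D_{(v,w)}\psi_j|\le CK$. On the image of $\psi$, the functions $U$, $1/U$ and $\nabla U$ are bounded. So $|E(U(\psi))|\le CK|U(\psi)|$. The product rule applied to \eqref{prepared} proves the claim.

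Now take a decomposition of the space of pairs $(x,x')$ whose partition refines the sets $\R^n\times M$, where $M$ runs over the pieces of $\G$. Let it list the functions $g(x')$ from $\G$ and the coordinates $h_j$ of $h=x'-x$. Apply the claim $n$ times to eliminate $x'$, and let $\G^+$ refine both the result and $\G$. We obtain a $(\kappa,CK)$-admissible $v'$ for $\G$ at $x'$ with
\[
\bigl|v'_j-v_j+\kappa h_j\log|h_j|\bigr|\le CK|h_j| .
\]
The lemma follows because $|h_j|\log(\nm h/|h_j|)\le\nm h$.
\end{proof}

A \emph{$p$-sheet} is a bounded definable set that, after a permutation of the coordinates, is the graph of a $C^2$ map $\theta:\Omega\to\R^{n-p}$ with bounded first derivative, where $\Omega\subset\R^p$ is open. A $0$-sheet is a point, and an $n$-sheet is an open set. Estimates like the next ones are standard; compare \cite{KP}. We include a proof.

\begin{lemma}\label{sheets}
A compact definable set of dimension at most $p$ is a disjoint union of finitely many $p$-sheets and a definable remainder of dimension less than $p$. For each $p$-sheet $\Sigma$ and each decomposition $\G$, there are a compact definable $Z\subset\overline\Sigma$ with $\dim Z<p$ and a constant $C$ such that, for $x\in\Sigma\setminus Z$ and $0<r\le\dist(x,Z)$:
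\begin{itemize}
\item[(a)] every $u\in T_x\Sigma$ with $\nm u\le r$ is $(0,C)$-admissible for $\G$ at $x$;
\item[(b)] $\dist(x'-x,T_x\Sigma)\le C\nm{x'-x}^2/r$ for all $x'\in\Sigma$.
\end{itemize}
The set $Z$ is nonempty if $p\ge1$.
\end{lemma}
\begin{proof}
The case $p=0$ is trivial, with $Z=\emptyset$. Let $p\ge1$. Split the $p$-dimensional cells of the set according to which coordinate projection onto $\R^p$ has the largest absolute Jacobian determinant on the tangent space. This determinant is at least $\binom np^{-1/2}$. Decompose each part into $C^2$ cells with those $p$ coordinates first. The resulting $p$-dimensional cells are $p$-sheets.

Next, for any definable $g:\R^p\to\R$ there is a closed definable $N$ with $\dim N<p$ such that, off $N$,
\begin{equation}\label{gradineq}
\nm{\nabla g}\le C|g|/\dist(\cdot,N).
\end{equation}
Indeed, differentiating \eqref{prepared} gives $|\partial_yg|\le C|g|/|y-\theta(x)|$. Do this for each variable. Then let $N$ be the closure of the union of the graphs of all the functions $\theta$, the non-open cells, and the set where $g$ is not $C^1$.

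Let $\Sigma$ be the graph of $\theta:\Omega\to\R^{n-p}$, and let $\pi$ be the projection onto $\R^p$. Apply \eqref{gradineq} to the first partial derivatives of $\theta$, and to $g(\cdot,\theta(\cdot))$ for each $g$ listed in $\G$, all extended by zero. Let $N$ be the union of the resulting sets, of $\partial\Omega$, and of the boundaries of $\pi(\Sigma\cap M)$ for the pieces $M$. Put $Z=\overline\Sigma\cap\pi^{-1}(N)$. Then $\dim Z<p$.

Let $x\in\Sigma\setminus Z$ and $\delta=\dist(\pi x,N)$. The open ball of radius $\delta$ about $\pi x$ lies in $\Omega$, and $\theta$ is $C$-Lipschitz on it. Its boundary meets $N$, so $Z$ has a point within $C\delta$ of $x$. Thus $r\le C\delta$. A neighborhood of $x$ in $\Sigma$ lies in one piece, and (a) follows from \eqref{gradineq}. Part (b) is immediate if $\nm{x'-x}\ge\delta/2$. Otherwise it follows from Taylor's formula, since $\nm{D^2\theta}\le C/\delta$ on the ball of radius $\delta/2$.
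\end{proof}

For a given $\kappa$, write $q_v(h)=\ip vh+\kappa\Phi(h)$. The next lemma replaces the tangential cone condition.

\begin{lemma}\label{lyap}
Let $X\subset\R^n$ be nonempty, compact and definable, and let $\G$ be a decomposition. There is a decomposition $\G'$ such that, for every $K\ge1$, there is a constant $C$ with the following property. If $v$ is $(\kappa,K)$-admissible for $\G'$ at a point $y\in\R^n$, then there are maps $W:X\to\R$ and $V:X\to\R^n$ such that, for all $x,x'\in X$:
\begin{itemize}
\item[(i)] $V(x)$ is $(\kappa,C)$-admissible for $\G$ at $x$;
\item[(ii)] $W(x')\le W(x)+q_{V(x)}(x'-x)+C\nm{x'-x}^2$;
\item[(iii)] $K\nm{x-y}^2\le W(x)-q_v(x-y)\le C\nm{x-y}^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $p=\dim X$ and, for fixed $p$, on the number of $p$-sheets of $X$. If $X$ is a single point $x$, take $\G'=\G^+$, let $W(x)=q_v(x-y)+K\nm{x-y}^2$, and obtain $V(x)$ from Lemma \ref{transport}.

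Otherwise, pick a sheet $\Sigma$, and let $Z$ be given by Lemma \ref{sheets} for $\Sigma$ and $\G$. Put $Y=\overline{X\setminus\Sigma}\cup Z$. Then $X=Y\cup\Sigma$. The set $Y$ is nonempty and compact, and it has fewer $p$-sheets or smaller dimension. Let $\G_1$ refine $\G$ so that $Y$ and $\Sigma$ are unions of pieces. Let $\G'$ be given by the induction hypothesis for $Y$ and $\G_1^+$. We may assume that $\G'$ refines $\G_1^+$. None of these choices depends on $K$.

\emph{Step 1: comparison with a nearest point.} For $x\in\R^n$, let $z_0$ be a nearest point of $Y$, and let $r=\nm{x-z_0}$. Suppose that $u$ is $(\kappa,K')$-admissible for $\G_1^+$ at some point $z$. We claim that
\begin{equation}\label{compare}
\bigl|q_u(x-z)-q_u(z_0-z)-\kappa\Phi(x-z_0)\bigr|\le C_0K'\bigl(\nm{z_0-z}^2+r^2\bigr),
\end{equation}
where $C_0$ depends only on $\G_1$. The expression inside the absolute value equals
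\[
\ip{u+\kappa\nabla\Phi(z_0-z)}{x-z_0}+\kappa R(z_0-z,x-z_0).
\]
By Lemma \ref{transport}, $u+\kappa\nabla\Phi(z_0-z)$ is within $CK'\nm{z_0-z}$ of a vector tangent to the piece of $\G_1$ through $z_0$. This piece lies in $Y$, so that vector is orthogonal to $x-z_0$. Lemma \ref{phi} now gives \eqref{compare}.

\emph{Step 2: extension of $W$.} Apply the induction hypothesis to $y,v$ with $K_1=(C_0+2)K$. We get $W,V$ on $Y$ and a constant $C_1\ge K_1$, with $V$ admissible for $\G_1^+$. Let $J$ consist of the points of $Y$ and one additional copy of $y$, for which we set $W(y)=0$ and $V(y)=v$. By (ii) and (iii) on $Y$,
\begin{equation}\label{onY}
W(x')\le W(z)+q_{V(z)}(x'-z)+C_1\nm{x'-z}^2\qquad(z\in J,\ x'\in Y).
\end{equation}
Set $C_2=3(C_0+1)C_1$ and $M=2C_2+K_1$, and define
\[
P_z(x)=W(z)+q_{V(z)}(x-z)+M\nm{x-z}^2,\qquad \widetilde W(x)=\inf_{z\in J}P_z(x).
\]
By \eqref{onY}, $\widetilde W=W$ on $Y$. Since $\widetilde W\le P_z$, properties (i) and (ii) hold for $\widetilde W$ and $V$ whenever $x\in Y$. The upper bound in (iii) follows from $\widetilde W\le P_y$.

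Combine \eqref{compare} and \eqref{onY} with $\nm{z_0-z}^2\le2\nm{x-z}^2+2r^2$. For all $z\in J$ we obtain
\begin{equation}\label{lower}
P_z(x)\ge W(z_0)+\kappa\Phi(x-z_0)+(M-C_2)\nm{x-z}^2-C_2r^2 .
\end{equation}
If $z\in Y$, then $\nm{x-z}\ge r$. Using (iii) on $Y$, and then \eqref{compare} for $v$ at $y$, we get
\begin{align*}
P_z(x)&\ge q_v(z_0-y)+\kappa\Phi(x-z_0)+K_1\bigl(\nm{z_0-y}^2+r^2\bigr)\\
&\ge q_v(x-y)+2K\bigl(\nm{z_0-y}^2+r^2\bigr)\ \ge\ q_v(x-y)+K\nm{x-y}^2 .
\end{align*}
The last bound also holds for $P_y(x)$, because $M\ge K$. This proves (iii).

\emph{Step 3: extension of $V$.} Let $x\in X\setminus Y$. Then $x\in\Sigma$ and $0<r\le\dist(x,Z)$. As in Step 1, $V(z_0)$ is orthogonal to $x-z_0$, so
\[
P_{z_0}(x)=W(z_0)+\kappa\Phi(x-z_0)+Mr^2 .
\]
Consider any $z\in J$ with $P_z(x)\le P_{z_0}(x)$. By \eqref{lower}, $(M-C_2)\nm{x-z}^2\le(M+C_2)r^2$. Hence $\nm{x-z}\le2r$. Let
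\[
u=\nabla P_z(x)=V(z)+\kappa\nabla\Phi(x-z)+2M(x-z).
\]
Lemma \ref{transport} gives a $(\kappa,C)$-admissible vector $w$ for $\G_1$ at $x$ with $\nm{u-w}\le Cr$. Since $\Sigma$ is a union of pieces of $\G_1$, we have $w\in T_x\Sigma$. Let $u_z$ be the orthogonal projection of $u$ onto $T_x\Sigma$. Then
\[
\nm{u_z-w}\le Cr,\qquad \nm{u-u_z}\le Cr .
\]
By Lemma \ref{sheets}(a), $u_z=w+(u_z-w)$ is $(\kappa,C)$-admissible for $\G$. Moreover,
\[
\ip{u-u_z}{x'-x}\le C\nm{x'-x}^2\qquad(x'\in X).
\]
For $x'\in\Sigma$ this follows from Lemma \ref{sheets}(b). For $x'\in Y$ it follows from $\nm{x'-x}\ge r$. The one-sided bound in Lemma \ref{phi} now gives, for all $x'\in X$,
\begin{align*}
\widetilde W(x')\le P_z(x')&\le P_z(x)+q_u(x'-x)+C\nm{x'-x}^2\\
&\le P_z(x)+q_{u_z}(x'-x)+C\nm{x'-x}^2 .
\end{align*}
Take a sequence of such $z$ with $P_z(x)\to\widetilde W(x)$. The admissible vectors at $x$ form a compact set, so we can let $V(x)$ be a limit point of the $u_z$. Then (i) and (ii) hold at $x$. No constant depends on $x$, $y$ or $v$.
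\end{proof}

\subsection{Stability of the iteration}
From now on Assumption \ref{ass} holds. Fix a closed ball $B$ of radius $R_0\le1/2$ about $x_*$, inside the interior of the ball in that assumption. Take it so small that the inequality in Definition \ref{defd} holds on $B$. If $x_*$ is isolated, also require that it be the only root in $B$.

Let $\G$ refine the partitions of Lemma \ref{proj} for $f_1,\dots,f_m$, and let it list all $f_j$ and all $F_\tau=\nm{f_\tau}$. Let $\G'$ be given by Lemma \ref{lyap} for $B$ and $\G$. We call the resulting $(W,V)$ the \emph{test pair} for $(y,v,\kappa)$.

A run of Algorithm \ref{alg} is a sequence of \emph{moves} $(z,t)\to(z',t+\omega)$, each of which is a nonzero Kaczmarz step or an extrapolation. We call $\omega>0$ the \emph{weight} of the move. By \eqref{test}, every move has length at most $\sqrt\omega$.

Consider a Kaczmarz step $h$ from $x$ with block $\tau$, and write $F=F_\tau(x)=\nm\eta$. Then
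\begin{equation}\label{length}
\sqrt\omega=\nm h=\frac{F^2}{\nm{f'(x)^T\eta}}\ge\frac FL .
\end{equation}
If $V$ is $(\kappa,C)$-admissible for $\G$ at $x$, then Lemma \ref{proj} and \eqref{adm} give
\begin{equation}\label{euler}
\ip{f'(x)^T\eta}{V}=F\,D_VF_\tau(x)\ge F^2\bigl(\kappa\log(1/F)-C\bigr).
\end{equation}

\begin{lemma}\label{moves}
Let $(W,V)$ be a test pair with constant $C$. Put $A=5C+\log L$ and
\[
\varphi(\omega)=A+\frac A{\ell(\omega)}-\frac\kappa4\,\ell(\omega).
\]
Consider an initial part of a run in which all points lie in $B$ and all weights are at most $e^{-10}$. Then each of its moves satisfies $W(z')-W(z)\le\omega\,\varphi(\omega)$.
\end{lemma}
\begin{proof}
In this proof $C$ is fixed. We use induction on the moves. For a Kaczmarz step, \eqref{euler} and \eqref{length} give
\[
\ip{V(z)}h\le\omega(\kappa\log F+C)\le\omega\bigl(C+\log L-\tfrac\kappa2\ell(\omega)\bigr).
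\]
Also $\Phi(h)=\omega\ell(\omega)/4$. The claim follows from Lemma \ref{lyap}(ii).

For an extrapolation, let $\Delta=z-x_i$, $\sigma=t-t_i$ and $\ell=\ell(\sigma)\ge10$. The weight is $2\sigma$. The moves from $(x_i,t_i)$ to $(z,t)$ have total weight $\sigma$, and $\varphi$ is increasing. Hence $W(z)-W(x_i)\le\sigma\varphi(\sigma)$.

Apply Lemma \ref{lyap}(ii) at $z$, once with $x'=z+2\Delta$ and once with $x'=z-\Delta=x_i$. Add twice the second inequality to the first, so that the linear terms cancel. Since $\Phi(2\Delta)\le4\Phi(\Delta)$, we get
\[
W(z+2\Delta)-W(z)\le2\sigma\varphi(\sigma)+6\kappa\Phi(\Delta)+6C\nm\Delta^2 .
\]
By \eqref{test}, $\nm\Delta^2\le\sigma/\ell^2$ and $\Phi(\Delta)\le\frac\sigma{2\ell^2}(\frac\ell2+\log\ell)\le\frac\sigma{2\ell}$. The last two terms are therefore at most
\[
\frac{3\kappa\sigma}\ell+\frac{6C\sigma}{\ell^2}
\le2\sigma\Bigl(\frac{\kappa\log2}4+\frac{A\log2}{\ell^2}\Bigr)
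\le2\sigma\bigl(\varphi(2\sigma)-\varphi(\sigma)\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{stable}
There are a ball $B_0$ about $x_*$ and a constant $C$ with the following property. Every run with $x_0\in B_0$ is well defined, stays in $B$, and has $t_k\le e^{-10}$ for all $k$. For $i\le k$,
\begin{equation}\label{close}
\nm{x_k-x_*}\le2\nm{x_i-x_*},\qquad \nm{x_k-x_i}^2\le C(t_k-t_i).
\end{equation}
\end{lemma}
\begin{proof}
The vector $0$ is $(1,K)$-admissible for $\G'$ at $x_*$ if $K$ is large enough. Let $(W_*,V_*)$ be the test pair for $(x_*,0,1)$. On $B$,
\begin{equation}\label{Wstar}
\Phi(x-x_*)+\nm{x-x_*}^2\le W_*(x)\le\Phi(x-x_*)+C\nm{x-x_*}^2 .
\end{equation}
Choose $\omega_0\le\min\{e^{-10},R_0^2/4\}$ so that the function $\varphi$ of this pair satisfies
\begin{equation}\label{gain}
\varphi(\omega)\le-\ell(\omega)/8\le-1\qquad(0<\omega\le\omega_0).
\end{equation}
The map $V_*$ is bounded. So when $F>0$ is small, \eqref{euler} shows that $f'(x)^T\eta\ne0$ and that the Kaczmarz step has length at most $C/(\log(1/F)-C)$. We can therefore choose $r_0\le R_0/2$ such that, for $\nm{x-x_*}\le r_0$, every Kaczmarz step is defined and has weight at most $\omega_0$. By \eqref{Wstar} we can also require that $W_*(x)\le2\Phi(x-x_*)$ there. Choose $B_0$ so that $W_*\le\min\{r_0^2,\omega_0/2\}$ on $B_0$.

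We claim that all weights are at most $\omega_0$, and that every state satisfies
\[
z\in B,\qquad W_*(z)+t\le W_*(x_0).
\]
Suppose that this holds up to the state $(z,t)$. Then $\nm{z-x_*}\le r_0$ and $t\le\omega_0/2$. The next move, of either kind, has weight at most $\omega_0$. Its length is at most $R_0/2$, so it ends in $B$. By Lemma \ref{moves} and \eqref{gain}, it does not increase $W_*(z)+t$. This proves the claim.

In particular, $W_*(x_k)$ is nonincreasing. Since $r_0\le1/4$,
\[
\Phi(x_k-x_*)\le W_*(x_k)\le W_*(x_i)\le2\Phi(x_i-x_*)\le\Phi\bigl(2(x_i-x_*)\bigr).
\]
This gives the first inequality in \eqref{close}.

For any test pair with $\kappa=0$, Lemma \ref{moves} now gives
\begin{equation}\label{slow}
W(x_k)-W(x_i)\le2A(t_k-t_i).
\end{equation}
Take the pair for $(x_i,0,0)$ with $K=1$. Its constant does not depend on $x_i$, and it has $W(x_i)=0$ and $W(x_k)\ge\nm{x_k-x_i}^2$. This gives the second inequality.
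\end{proof}

\subsection{The number of iterations}

\begin{lemma}\label{count}
Let $X$ be a nonempty compact definable set of dimension $D$, and let $c_0>0$. There is a constant $C$ with the following property. Consider a run from $B_0$, a number $0<\varepsilon\le1/2$, and a set $I$ of indices such that
\begin{equation}\label{sep}
t_k-t_i\ge c_0\max\{\varepsilon,\dist(x_i,X)\}^2\qquad\text{for all }i<k\text{ in }I .
\end{equation}
Then $|I|\le C\log^{5D+5}(1/\varepsilon)$.
\end{lemma}
\begin{proof}
Write $\Lambda=\log(1/\varepsilon)$.

\emph{Step 1: types.} We define compact sets $X_D\supset\dots\supset X_0\ni x_*$ with $\dim X_p\le p$. Start with $X_D=X\cup\{x_*\}$. Split $X_p$ into $p$-sheets and a remainder. For $p\ge1$, let $X_{p-1}$ be the union of $\{x_*\}$, the closure of the remainder, and the sets $Z$ of Lemma \ref{sheets} for these sheets and $\G'$.

For an index $k$ and each $p$, let $\rho_p$ be the least number of the form $2^j\varepsilon$, with $j=0,1,\dots$, such that $\rho_p\ge\dist(x_k,X_p)$. Thus $\varepsilon\le\rho_D\le\dots\le\rho_0\le1$. Also choose a nearest point of $X_p$ to $x_k$, and record which $p$-sheet, if any, contains it. These data form the \emph{type} of $k$. There are at most $C\Lambda^{D+1}$ types.

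\emph{Step 2: two indices of the same type.} Let $i<k$ in $I$ have the same type. Put $\sigma=t_k-t_i$ and $\Delta=x_k-x_i$. By \eqref{sep} and Lemma \ref{stable},
\[
c_0\rho_D^2/4\le\sigma\le e^{-10},\qquad\text{so}\qquad \ell(\sigma)\le C\Lambda .
\]
Let $H=C_*\Lambda$, where the large constant $C_*$ is fixed below and ensures that $H\ge\max\{2,2/\sqrt{c_0}\}$. We claim that
\begin{equation}\label{ranges}
\sqrt\sigma\in\bigcup_{p=0}^D\,[\rho_p/H,\ H\rho_p].
\end{equation}

Suppose not. Since $\sqrt\sigma\ge\rho_D/H$, there is a least $p$ with $H\rho_p<\sqrt\sigma$. Let $z,z'\in X_p$ be the chosen nearest points to $x_k$ and $x_i$. If $p=0$, then $z=z'$, and so $\nm\Delta\le2\rho_0\le2\sqrt\sigma/H$.

Let $p\ge1$. Then $\sqrt\sigma<\rho_{p-1}/H$, and in particular $\rho_{p-1}>4\rho_p$. Hence
\[
b:=\dist(z,X_{p-1})\ge\rho_{p-1}/2-\rho_p\ge\rho_{p-1}/4\ge H\sqrt\sigma/4 .
\]
So $z$ lies on a $p$-sheet $\Sigma$, and $z'$ lies on the same sheet. By \eqref{close} and $\rho_p\le\sqrt\sigma$, both $\nm{x_i-z}$ and $\nm{z'-z}$ are at most $C\sqrt\sigma$. Lemma \ref{sheets}(b) bounds the normal component of $\Delta$:
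\[
\dist(\Delta,T_z\Sigma)\le2\rho_p+C\sigma/b .
\]
For the tangential component, take any $u\in T_z\Sigma$ with $\nm u=b$. By Lemma \ref{sheets}(a), $u$ is $(0,C)$-admissible for $\G'$ at $z$. Apply Lemma \ref{lyap}(iii) and \eqref{slow} to the test pair for $(z,u,0)$:
\[
\ip u{x_k-z}\le W(x_k)\le W(x_i)+C\sigma\le\ip u{x_i-z}+C\sigma .
\]
Thus $\ip u\Delta\le C\sigma$, and the tangential component has norm at most $C\sigma/b$.

In all cases $\nm\Delta\le C\sqrt\sigma/H$, with $C$ independent of $C_*$. For large $C_*$ this gives $\nm\Delta\le\sqrt\sigma/\ell(\sigma)$. Then $i$ is an anchor for $(x_k,t_k)$. This is impossible, because the inner loop stopped at that state. So \eqref{ranges} holds.

\emph{Step 3: counting within a type.} The numbers $t_k$, for $k\in I$ of one type, are distinct. By \eqref{ranges}, their positive differences lie in $D+1$ intervals of the form $[a,H^4a]$ with $a>0$.

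A set of reals whose positive differences lie in $j$ such intervals has at most $(H^4+1)^j$ elements. This is clear for $j=0$. For $j\ge1$, let $a$ be the largest left endpoint. The set has diameter at most $H^4a$, so it is covered by at most $H^4+1$ half-open intervals of length $a$. Within each of them the differences are less than $a$, so they lie in the other $j-1$ intervals, and induction applies.

Multiplying by the number of types gives $|I|\le C\Lambda^{D+1}(H^4+1)^{D+1}\le C\Lambda^{5D+5}$.
\end{proof}

We can now state the main results. The first places no restriction on the blocks.

\begin{theorem}\label{thm1}
Let Assumption \ref{ass} hold. There are a ball $B_0$ about $x_*$ and a constant $C$ such that the following holds for every $x_0\in B_0$ and every choice of blocks, subgradients and anchors. Algorithm \ref{alg} is well defined, $\nm{x_k-x_*}\le2\nm{x_0-x_*}$ for all $k$, and the sequence $(x_k)$ converges. For $0<\varepsilon\le1/2$,
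\[
\#\bigl\{k:\ \nm{f_{\tau_k}(x_k)}>\varepsilon\ \text{ or }\ \nm{x_{k+1}-x_k}>\varepsilon\bigr\}\le C\log^{5n+5}(1/\varepsilon).
\]
\end{theorem}
\begin{proof}
Use the ball of Lemma \ref{stable}. The sequence $(t_k)$ is nondecreasing and bounded, so $(x_k)$ is a Cauchy sequence by \eqref{close}. Each counted index satisfies $t_{k+1}-t_k\ge c\varepsilon^2$, by \eqref{length} or by \eqref{close}. Apply Lemma \ref{count} with $X=B$.
\end{proof}

\begin{theorem}\label{thm2}
Let Assumption \ref{ass} hold, let $x_0\in B_0$, and let $d$ be as in Definition \ref{defd}. Thus $d\le n$, and $d\le n-\operatorname{rank}f'(x_*)$ if $f$ is $C^1$. For $0<\varepsilon\le1/2$, put $N(\varepsilon)=\#\{k:\nm{f(x_k)}>\varepsilon\}$.
\begin{itemize}
\item[(a)] If the blocks are $\nu$-regular, then Algorithm \ref{alg} converges to a root of $f$, and
\[
N(\varepsilon)\le C\nu\log^{5d+5}(1/\varepsilon).
\]
This includes the NGABK, MRNABK and cyclic rules.
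\item[(b)] If the blocks are $\nu$-regular and $x_*$ is an isolated root, then
\[
\nm{x_k-x_*}\le C\exp\bigl(-c\,(k/\nu)^{1/(5d+5)}\bigr).
\]
\item[(c)] Suppose that the blocks are random and that, conditionally on the past, $\tau_k$ contains a maximizer of $|f_j(x_k)|$ with probability at least $\mu>0$. Then the iterates converge to a root almost surely, and
\[
\mathbb E\,N(\varepsilon)\le C\mu^{-1}\log^{5d+5}(1/\varepsilon).
\]
\end{itemize}
The constants $C$ and $c$ depend only on $f$ and $x_*$.
\end{theorem}
\begin{proof}
Let $X$ be the set in Definition \ref{defd}. Suppose that $k\ge i$ and that $\tau_k$ contains a maximizer $j$ of $|f_j(x_i)|$. By \eqref{length} and \eqref{close},
\[
\nm{f(x_i)}\le\sqrt m\,\bigl(|f_j(x_k)|+L\nm{x_k-x_i}\bigr)\le C\sqrt{t_{k+1}-t_i}\,.
\]
If $\nm{f(x_i)}>\varepsilon$, it follows that
\begin{equation}\label{advance}
t_{k+1}-t_i\ge c\max\{\varepsilon,\dist(x_i,X)\}^2 .
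\end{equation}

(a) Split the indices counted by $N(\varepsilon)$ into residue classes modulo $\nu$. By \eqref{advance}, each class satisfies \eqref{sep}, and Lemma \ref{count} gives the bound. Hence $f(x_k)\to0$, and the limit in Theorem \ref{thm1} is a root.

(b) If $k/\nu$ is large, choose $\varepsilon$ so that the bound in (a) equals $k$. Then some $i\in\{0,\dots,k\}$ has $\nm{f(x_i)}\le\varepsilon$. By \eqref{close} and the \L{}ojasiewicz inequality on $B$,
\[
\nm{x_k-x_*}\le2\nm{x_i-x_*}\le C\varepsilon^\gamma .
\]
Bounded values of $k/\nu$ are covered by increasing $C$.

(c) Let $I$ be the set of $k$ such that $\nm{f(x_k)}>\varepsilon$ and $\tau_k$ contains a maximizer of $|f_j(x_k)|$. By \eqref{advance} with $i=k$ and Lemma \ref{count}, every run has $|I|\le C\log^{5d+5}(1/\varepsilon)$. Conditioning on the past gives $\mathbb E|I|\ge\mu\,\mathbb E\,N(\varepsilon)$. In particular, almost surely $N(2^{-j})$ is finite for all $j\ge1$, so the limit is a root.
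\end{proof}

\begin{remark}
Part (c) applies with $\mu=1/m$ to uniform row sampling, and to the NRK probabilities $|f_j(x_k)|^2/\nm{f(x_k)}^2$. For the greedy rules, part (a) shows that the stopping test $\nm{f(x_k)}\le\varepsilon$ is met after polylogarithmically many evaluations of $f$ and products $f'(x)^T\eta$. The inner loops then need $n\cdot\operatorname{polylog}(1/\varepsilon)$ operations and storage in total.
\end{remark}

\begin{remark}\label{linear}
The method converges linearly if its Kaczmarz steps $h_k$ satisfy $\nm{h_k}\ge c_1\nm{x_k-x_*}$ for some $c_1\in(0,1]$. Indeed, by Lemma \ref{moves} and \eqref{gain}, iteration $k$ decreases $W_*$ by at least
\[
\tfrac12\Phi(h_k)\ge\tfrac12c_1^2\,\Phi(x_k-x_*)\ge\tfrac14c_1^2\,W_*(x_k).
\]
By \eqref{length}, this condition holds near $x_*$ for the greedy rules if $f$ is $C^1$ and $f'(x_*)$ has full column rank. So the look-back rule preserves local linear convergence at regular roots.
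\end{remark}

\section{Examples}\label{s5}
The examples in this section are analytical. We report no numerical experiments.

\begin{example}
The look-back rule cannot be omitted. Let $x=(\alpha,\beta)$ and
\[
f_1(x)=\alpha+\beta^2,\qquad f_2(x)=\alpha-\beta^2 .
\]
The only root is $0$, and $f'(0)$ has rank one. Run NGABK, or MRNABK with any fixed $\varrho\in(0,1]$, without extrapolation. Start from $(\beta_0^2,\beta_0)$, where $\beta_0>0$ is small.

Suppose that an iterate has $0<\beta\le\beta_0$ and $\min_j|f_j|\le\beta^4$, as the initial point does. Since $f_1-f_2=2\beta^2$, the larger residual has modulus in $[\beta^2,3\beta^2]$. It is positive if it is $f_1$, and negative if it is $f_2$. If $\beta_0^4<\min\{\varrho,1/2\}$, both rules select only this equation. The step gives $\beta-6\beta^3\le\beta'<\beta$. The new residual of the selected equation has modulus
\[
(\beta'-\beta)^2\le36\beta^6\le\beta'^4 .
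\]
So the hypothesis persists, and $\beta_{k+1}^{-2}\le\beta_k^{-2}+13$. Therefore
\[
\nm{f(x_k)}\ge\beta_k^2\ge\frac1{\beta_0^{-2}+13k}.
\]
These methods need at least order $1/\varepsilon$ iterations. With the same block rules, Algorithm \ref{alg} needs $O(\log^{10}(1/\varepsilon))$ iterations by Theorem \ref{thm2}.
\end{example}

\begin{example}
The singular Broyden problem tested in \cite{LBXL} has $f_j=g_j^2$, where
\[
g_j(x)=(3-2x^{(j)})x^{(j)}-x^{(j-1)}-2x^{(j+1)}+1,\qquad x^{(0)}=x^{(n+1)}=0 .
\]
At a root $x_*$ with negative coordinates, $g'(x_*)$ is strictly diagonally dominant, while $f'(x_*)=0$. Near $x_*$, a greedy block has $F_\tau(x)\ge c\nm{x-x_*}^2$, and $\nm{f'(x)}\le C\nm{x-x_*}$. The Kaczmarz step therefore has length at least $F_\tau(x)/\nm{f'(x)}\ge c\nm{x-x_*}$. Remark \ref{linear} gives local linear convergence. That argument does not require any extrapolation to take place, so it also applies to the original methods.
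\end{example}

\begin{example}
Let $S_1,\dots,S_m\subset\R^n$ be closed subanalytic sets with a common point $x_*$. The functions $f_j=\dist(\cdot,S_j)$ satisfy Assumption \ref{ass}, and $d\le\min_j\dim S_j$. If $x\notin S_j$ and $z$ is any nearest point of $S_j$, then $(x-z)/\nm{x-z}$ is a Clarke subgradient of $f_j$ at $x$. With this subgradient and the block $\{j\}$, the step \eqref{step} leads to $z$.

Hence cyclic projections and remotest-set projections, equipped with the look-back rule and started near $x_*$, converge to a point of $\bigcap_jS_j$. They come within $\varepsilon$ of all the sets after $O(\log^{5d+5}(1/\varepsilon))$ projections. No convexity, transversality or regularity of the sets is needed.
\end{example}

\begin{example}
Let $h$ be locally Lipschitz and subanalytic, and let $x_*$ be a local minimizer whose value is known. For the single equation $h(x)-h(x_*)=0$, the step \eqref{step} is Polyak's subgradient step \cite{Pol}. With the look-back rule and a starting point near $x_*$, it reaches a gap of at most $\varepsilon$ after $O(\log^{5n+5}(1/\varepsilon))$ oracle calls, whatever the order of growth of $h$. By Theorem \ref{thm2}(c), the same holds in expectation for uniformly sampled Polyak steps on finitely many such losses with a common minimizer and known optimal values.
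\end{example}

\section{Conclusion}\label{s6}
We have shown that one extrapolation rule gives the pseudoinverse-free block nonlinear Kaczmarz methods polylogarithmic local complexity at every root of a Lipschitz subanalytic system. The tangential cone condition is replaced by Lyapunov functions that exist for all such systems. For $C^1$ systems with regular blocks, the exponent is bounded in terms of the kernel of the Jacobian, and does not depend on the multiplicity of the root. We do not claim that $5d+5$ is optimal, and at a non-isolated root we bound the number of inaccurate iterates rather than the error of the last one. It remains to be seen whether a similar rule works with bounded memory, or attains an exponent independent of $d$.

\begin{thebibliography}{99}
\bibitem{Kac} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35, 1937.
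\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem{BW} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40, 2018.
\bibitem{Nec} I. Necoara. Faster randomized block Kaczmarz algorithms. \emph{SIAM J. Matrix Anal. Appl.}, 40, 2019.
\bibitem{NRK} Q. Wang, W. Li, W. Bao and X. Gao. Nonlinear Kaczmarz algorithms and their convergence. \emph{J. Comput. Appl. Math.}, 399, 2022.
\bibitem{LBXL} Y. Lv, W. Bao, L. Xing and W. Li. A class of pseudoinverse-free greedy block nonlinear Kaczmarz methods for nonlinear systems of equations. arXiv:2304.13220.
\bibitem{XY} A. Xiao and J. Yin. On averaging block Kaczmarz methods for solving nonlinear systems of equations. arXiv:2307.15283.
\bibitem{JBXL} N. Jiang, W. Bao, L. Xing and W. Li. On convergence of greedy block nonlinear Kaczmarz methods with momentum. arXiv:2503.10172.
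\bibitem{DWZ} R. Ding, D. Wang and J. Zou. Average block nonlinear Kaczmarz methods with adaptive momentum for nonlinear systems of equations. arXiv:2603.26381.
\bibitem{GO} A. Griewank and M. R. Osborne. Analysis of Newton's method at irregular singularities. \emph{SIAM J. Numer. Anal.}, 20, 1983.
\bibitem{LVZ} A. Leykin, J. Verschelde and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoret. Comput. Sci.}, 359, 2006.
\bibitem{MSW} A. P. Morgan, A. J. Sommese and C. W. Wampler. Computing singular solutions to nonlinear analytic systems. \emph{Numer. Math.}, 58, 1991.
\bibitem{KKZ} M. Karapetyants, V. Kolmogorov and J. Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329.
\bibitem{BLY} J. M. Borwein, G. Li and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semi-algebraic convex sets. arXiv:1304.7965.
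\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Transversality and alternating projections for nonconvex sets. \emph{Found. Comput. Math.}, 15, 2015.
\bibitem{NR} D. Noll and A. Rondepierre. On local convergence of the method of alternating projections. \emph{Found. Comput. Math.}, 16, 2016.
\bibitem{DJ} D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
\bibitem{DD} D. Davis and D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393.
\bibitem{GT} I. M. Gelfand and M. L. Tsetlin. The principle of non-local search in automatic optimization systems. \emph{Dokl. Akad. Nauk SSSR}, 137, 1961.
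\bibitem{GK} W. B. Gearhart and M. Koshy. Acceleration schemes for the method of alternating projections. \emph{J. Comput. Appl. Math.}, 26, 1989.
\bibitem{KKM} B. Kirchheim, E. Kopeck\'a and S. M\"uller. Do projections stay close together? \emph{J. Math. Anal. Appl.}, 350, 2009.
\bibitem{Par} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 27, 1994.
\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.
\bibitem{CS} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. S. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18, 2007.
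\bibitem{LR} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier}, 47, 1997.
\bibitem{CM} R. Cluckers and D. J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.}, 156, 2011.
\bibitem{KP} K. Kurdyka and W. Paw\l{}ucki. Subanalytic version of Whitney's extension theorem. \emph{Studia Math.}, 124, 1997.
\bibitem{Pol} B. T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 9, 1969.
\end{thebibliography}
\end{document}
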